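# A NONLINEAR GÅRDING THEOREM FOR NONEXPANSIVE SEMIGROUPS IN BANACH SPACES OF NONTRIVIAL TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a closed subsemigroup of a connected Lie group whose one-parameter subsemigroups generate the Lie algebra. We show that every strongly continuous nonexpansive action of $S$ on a closed convex subset of a Banach space of nontrivial type has a dense set of points with locally Lipschitz orbits. If the space is also reflexive, the infinitesimal generators have a common dense domain on which they depend linearly on the direction. In uniformly convex spaces, we deduce that the generators of finitely many commuting one-parameter semigroups have a densely defined sum, with the same closure as the generator of their product.

2020 *Mathematics Subject Classification.* Primary 47H20; Secondary 47H09, 22A15, 46B09.

*Key words and phrases.* Nonexpansive semigroup, Lie semigroup, infinitesimal generator, Gårding's theorem, mean, nontrivial type.

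Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $\{U(t):t\ge0\}$ be a strongly continuous semigroup of nonexpansive mappings of $C$ into itself. Its infinitesimal generator is
$$Ax=\lim_{t\downarrow0}\frac{U(t)x-x}{t},$$
defined on the set $D(A)$ of points where the limit exists. In 1969, Kōmura [11] proved that $D(A)$ is dense in $C$ when $E$ is a Hilbert space. Crandall and Liggett [6] treated finite-dimensional spaces, Baillon [3] uniformly smooth spaces, and Reich [17] reflexive spaces with a uniformly Gâteaux differentiable norm.

These results concern one parameter. For linear operators, there is also a theory in several parameters. Gårding [8] showed that a strongly continuous representation of a Lie group has a dense set of vectors with smooth orbits; see Hille [10] and Langlands [13] for semigroups. Trotter [19] showed that the product of two commuting linear semigroups with generators $A_1$ and $A_2$ has the generator $\overline{A_1+A_2}$. The linear theory rests on the means $T_\mu x=\int T(t)x\,d\mu(t)$. For linear contractions they satisfy
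$$\|T(s)T_\mu x-T_\mu x\|\le\|s\mu-\mu\|\,\|x\|,\tag{1}$$
where $s\mu$ is the translate of $\mu$ by $s$.

Atsushiba and Takahashi [2] used such means to approximate common fixed points of commutative nonexpansive semigroups on bounded sets in uniformly convex and smooth spaces. They relied on Bruck's inequality [5] and on a qualitative substitute for (1) from [1, 18]: if $\|s\mu_n-\mu_n\|\to0$ for every $s$, then
$$\lim_{n\to\infty}\sup_{x\in C}\|T(s)T_{\mu_n}x-T_{\mu_n}x\|=0.$$
This is enough for fixed points. To differentiate orbits, one needs a bound that is linear in $\|s\mu-\mu\|$.

In this paper, we obtain a bound of this kind for the limit of an iterated averaging procedure. It yields a nonlinear Gårding theorem (Theorem 2.3). If $E$ has nontrivial type and $S$ is a closed subsemigroup of a connected Lie group whose one-parameter subsemigroups generate the Lie algebra, then every strongly continuous nonexpansive action of $S$ on $C$ has a dense set of points with locally Lipschitz orbits. The assumption on $E$ is satisfied by every equivalent norm on a uniformly convex space. We then differentiate the action when $E$ is also reflexive, and prove a nonlinear form of Trotter's theorem when $E$ is uniformly convex. We know of no earlier proof that $D(A_1)\cap D(A_2)$ is dense for two commuting nonexpansive semigroups, even in a Hilbert space.

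Step 3 in the proof of Lemma 2.1 is a finite, probabilistic adaptation of the tree-switching argument in OpenAI's proof [15] of the fixed point property of reflexive spaces. We use that idea, but no result of [15].

## 1. Preliminaries

In what follows, $E$ is a real Banach space with dual $E^*$, and $C$ is a nonempty closed convex subset of $E$. We put $\mathbb R^+=[0,\infty)$ and write $\mathbf E$ for expectation. Vector integrals are Bochner integrals.

The space $E$ has *nontrivial type* if there are $p>1$ and $K>0$ such that
$$\mathbf E\Big\|\sum_i\varepsilon_ix_i\Big\|^p\le K\sum_i\|x_i\|^p$$
for all finite families $\{x_i\}$ in $E$, where the $\varepsilon_i$ are independent symmetric signs. Every space isomorphic to a uniformly convex space has this property. If $E$ has nontrivial type, then so has $E^*$; see [7, Chapter 13]. The type inequality extends to sums of independent centered random vectors [14, Proposition 9.11]. Hence we have the following lemma.

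**Lemma 1.1.** *Let $E$ have nontrivial type. Then there is a sequence $\beta(k)\to0$ such that*
$$\mathbf E\|\xi_1+\dots+\xi_k\|\le k\beta(k)$$
*whenever $\xi_1,\dots,\xi_k$ are independent random vectors of mean zero, all in the unit ball of $E$ or all in the unit ball of $E^*$.*

Let $G$ be a connected Lie group of dimension $d\ge1$, with identity $e$ and Lie algebra $\mathfrak g$. Fix a left invariant Riemannian distance $\rho$ and put $|g|=\rho(e,g)$. Then $\rho(s,t)=|s^{-1}t|$, $|g^{-1}|=|g|$ and $|gh|\le|g|+|h|$. Conjugation by $g$ multiplies lengths by at most $\|\operatorname{Ad}g\|$. So, for sufficiently small $r_0>0$,
$$|ghg^{-1}|\le2|h|\qquad(h\in G,\ |g|\le2r_0).\tag{2}$$
For a Borel measure $\mu$ on $G$, we denote its images under $t\mapsto ht$ and $t\mapsto th$ by $h\mu$ and $\mu h$. The norm of a measure is its total variation.

Let $S$ be a closed subsemigroup of $G$ containing $e$, and put
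$$L(S)=\{X\in\mathfrak g:\exp(tX)\in S\text{ for all }t\ge0\}.$$
We call $S$ *Lie generating* if $L(S)$ generates $\mathfrak g$ as a Lie algebra; see [9] for background. Examples are $G$ itself and the closed convex cones with nonempty interior in $\mathbb R^d$. Another is the semigroup of matrices
$$\begin{pmatrix}1&a&c\\0&1&b\\0&0&1\end{pmatrix},\qquad a,b\ge0,\quad0\le c\le ab,$$
in the Heisenberg group, for which $L(S)$ spans only a plane.

We write $t\preceq s$ if $st^{-1}\in S$, that is, if $s\in St$. This relation is reflexive, transitive and invariant under right translations. The first part of the next proof is Krener's accessibility argument [12].

**Lemma 1.2.** *Let $S$ be Lie generating. Then $e$ lies in the closure of $\operatorname{int}S$. Moreover, after decreasing $r_0$, there are $q,K_0\ge1$ with the following property. For each $r\in(0,r_0]$, there are $a\in S$ with $|a|\le r$ and a probability measure $\mu$ supported in $\{t:e\preceq t\preceq a,\ |t|\le r\}$ such that*
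$$\max\{\|h\mu-\mu\|,\|\mu h-\mu\|\}\le K_0r^{-q}|h|\qquad(h\in G).\tag{3}$$

*Proof.* Consider maps $F(t_1,\dots,t_k)=\exp(t_1X_1)\cdots\exp(t_kX_k)$ on $\mathbb R^k$, with $X_i\in L(S)$, that have rank $k$ somewhere. Take one with $k$ maximal. It maps some open set onto a $k$-dimensional submanifold $V$. Each left invariant field $X\in L(S)$ is tangent to $V$, since otherwise appending the factor $\exp(tX)$ would raise the rank. Their brackets are then tangent to $V$, and hence $k=d$.

The Jacobian determinant $J$ of $F$, in a left invariant frame, is a nonzero analytic function on $\mathbb R^d$. Choose $p\in(0,\infty)^d$ with $J(p)\ne0$. There is an integer $l\ge1$ with $|J(\varepsilon p)|\ge\varepsilon^l$ for small $\varepsilon>0$. Thus $\|F'(\varepsilon p)^{-1}\|=O(\varepsilon^{-l})$.

For small $\varepsilon$, the ball of radius $\varepsilon^{l+2}$ about $\varepsilon p$ lies in $(0,\infty)^d$, so its image lies in $S$. The second derivatives of $F$ are bounded near $0$. By the inverse function theorem, this image contains a ball about $F(\varepsilon p)$ whose radius is a fixed multiple of $\varepsilon^{2l+2}$. Also, $|F(\varepsilon p)|=O(\varepsilon)$. Put $q=2l+3$. It follows that, for every small $r$, there is $c$ with $|c|\le r/2$ such that $S$ contains the closed ball of radius $2r^q$ about $c$. This proves the first assertion.

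Let $\nu$ be the probability measure whose density with respect to left Haar measure is proportional to $\max\{r^q-|v|,0\}$. Put $\mu=c\nu$ and $a=c^2$. If $t=cv$ with $|v|\le r^q$, then $t\in S$ and $|t|\le r$. By (2), we also have $at^{-1}=c(cv^{-1}c^{-1})\in S$.

Translation by $h$ on either side changes $|v|$ by at most $|h|$. Small balls with comparable radii have comparable volumes, and the modular function is $1+O(|h|)$ near $e$. Therefore $\|h\nu-\nu\|$ and $\|\nu h-\nu\|$ are $O(r^{-q}|h|)$ for $|h|\le r^q$. For larger $|h|$ this bound is trivial. Since $\mu h=c(\nu h)$ and $h\mu=c(c^{-1}hc)\nu$, we obtain (3). □

A *nonexpansive semigroup* on $C$ will mean a family $\mathcal S=\{T(s):s\in S\}$ of mappings of $C$ into itself such that

(a) $T(e)=I$ and $T(st)=T(s)T(t)$ for $s,t\in S$;

(b) each $T(s)$ is nonexpansive, that is, $\|T(s)x-T(s)y\|\le\|x-y\|$ for $x,y\in C$;

(c) $s\mapsto T(s)x$ is continuous for each $x\in C$.

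We call $y\in C$ a *Lipschitz point* of $\mathcal S$ if there are $L,\delta>0$ such that
$$\|T(s)y-T(t)y\|\le L\rho(s,t)\qquad(s,t\in S,\ \rho(s,t)\le\delta).$$
When $S$ is a convex cone in $\mathbb R^d$, the restriction $\rho(s,t)\le\delta$ can be dropped.

For $t\in G$ and $z\in C$, the *trajectory* $[t,z]$ is the mapping $s\mapsto T(st^{-1})z$ on $St$. If two trajectories $P$ and $Q$ are defined at $t$, and $t\preceq s$, then
$$P(s)=T(st^{-1})P(t),\qquad\|P(s)-Q(s)\|\le\|P(t)-Q(t)\|.\tag{4}$$
A *path* on $Sg$ is a continuous mapping $u:Sg\to C$. Its defect and its modulus are
$$\Delta(u)=\sup\{\|u(s)-T(st^{-1})u(t)\|:g\preceq t\preceq s\},$$
$$\omega(u,h)=\sup\{\|u(sh)-u(s)\|:s\in Sg,\ sh\in Sg\}\qquad(h\in G),$$
with $\sup\emptyset=0$.

Suppose that a path $u$ on $Sg$ is the mean of a random trajectory $P$, that is, $u(s)=\mathbf EP(s)$. Let $P'$ be an independent copy of $P$. For $g\preceq t\preceq s$, we have
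$$\|u(s)-T(st^{-1})u(t)\|\le\mathbf E\|P(t)-u(t)\|\le\mathbf E\|P(t)-P'(t)\|.$$
By (4), it follows that
$$\Delta(u)\le\mathbf E\|P(g)-P'(g)\|.\tag{5}$$

## 2. Approximation theorem

This section is devoted to the density of Lipschitz points. We begin with the main lemma. It reduces the defect of a path by a fixed factor, while the modulus grows only by a term proportional to the defect.

**Lemma 2.1.** *Let $E$ have nontrivial type. Then there are an integer $N\ge1$ and $\theta\in(0,1)$, depending only on $E$, with the following property. Let $\{T(s):s\in S\}$ be a nonexpansive semigroup on $C$. Let $a\in S$, and let $\mu$ be a probability measure with compact support in $\{t:e\preceq t\preceq a\}$. Let $u$ be a path on $Sg$ with $\Delta(u)\le D$, where $0<D<\infty$. Then there is a path $\tilde u$ on $Sa^Ng$ such that*

(i) *$\Delta(\tilde u)\le\theta D$;*

(ii) *$\|\tilde u(s)-u(s)\|\le2D$ for $s\in Sa^Ng$;*

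(iii) *for every $h\in G$, with $h_j=(a^jg)h(a^jg)^{-1}$,*
$$\omega(\tilde u,h)\le\omega(u,h)+2ND\max_{0\le j<N}\|\mu h_j-\mu\|.$$

*Proof.* **Step 1. The constants.** Take $\beta$ from Lemma 1.1 and choose $m$ with $\beta(m)\le1/16$. Put $w_0=1$. For $l=0,\dots,m-1$ successively, choose $k_l$ with $\beta(k_l)\le w_l/16$, and put $w_{l+1}=w_l/k_l$.

Consider the rooted tree of depth $m$ in which each vertex of level $l<m$ has $k_l$ children. These vertices will be called inner. For a vertex $\alpha$ of level $l$, put $w_\alpha=w_l$. The tree has $\Lambda=1/w_m$ leaves, and
$$\sum_{\alpha\text{ inner}}w_\alpha=m.\tag{6}$$
Number the leaves $1,\dots,\Lambda$ so that the leaves descending from each inner vertex $\alpha$ form an interval $\{i:\alpha^-<i\le\alpha^+\}$. Let $M$ be the number of vertices plus two, and put
$$n=4M\Lambda,\qquad N=Mn,\qquad\theta=1-\frac1{8\Lambda}.$$

**Step 2. Random trajectories.** We take $M$ independent random elements of $G$, which we call times. They are listed as follows: first $\sigma_*$; then one time $\sigma_\alpha$ for each vertex, in order of decreasing level; and finally $\tau$. The time in position $p\in\{0,\dots,M-1\}$ is $ta^jg$. Here $t$ has law $\mu$, and the index $j$ is independent of $t$ and uniform on $\{pn,\dots,pn+n-1\}$. Since
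$$a^jg\preceq ta^jg\preceq a^{j+1}g,$$
times with different indices are ordered as their indices are. Put $g_1=a^{N-n}g$ and $g_2=a^Ng$. All times other than $\tau$ lie between $g$ and $g_1$, and $g_1\preceq\tau\preceq g_2$.

Put $B=[\sigma_*,u(\sigma_*)]$. For $0\le i\le\Lambda$, we attach a trajectory $P_\alpha^i$ to each vertex. If $\alpha$ is a leaf, then $P_\alpha^i=[\sigma_\alpha,u(\sigma_\alpha)]$ when its number is at most $i$, and $P_\alpha^i=B$ otherwise. If $\alpha$ is inner and has $k$ children, then
$$P_\alpha^i=\Big[\sigma_\alpha,\ \frac1k\sum_{\gamma\text{ child of }\alpha}P_\gamma^i(\sigma_\alpha)\Big].$$
Write $P_\alpha=P_\alpha^\Lambda$, and let $Y^i$ be the trajectory $P^i_\alpha$ at the root. The values of these trajectories depend continuously on the times, which range over compact sets. Hence their means on $Sg_1$ exist and are paths.

We record some distance estimates. Put $P_0=[g,u(g)]$. Since $\Delta(u)\le D$, the path $u$ stays within $D$ of $P_0$. By (4) and convexity, each trajectory $P$ constructed above satisfies
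$$\|P(s)-P_0(s)\|\le D\quad\text{on its domain}.\tag{7}$$

Next, any two of the trajectories $P_\alpha^i$ are within $D$ of each other on their common domain. For the trajectories at the leaves, this follows from $\Delta(u)\le D$ and (4), because they start on $u$ at comparable times. Now add the others one at a time, in order of increasing index. When $[\sigma,z]$ is added, all earlier trajectories are defined at $\sigma$, and $z$ is a convex combination of their values there. So $z$ is within $D$ of each of these values, and (4) completes the induction.

Take an independent copy of all the times, indicated by primes. Outside an event of probability at most $(M-1)/n$, each time other than $\tau$ has a different index from its copy. The preceding induction then applies to both families together. On the exceptional event, (7) gives the bound $2D$. Thus each $P=P_\alpha^i$ satisfies
$$\mathbf E\|P(g_1)-P'(g_1)\|\le\Big(1+\frac{M-1}n\Big)D.\tag{8}$$

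Finally, for $s\in Sg_1$, $1\le i\le\Lambda$ and inner $\alpha$, we have
$$\|Y^i(s)-Y^{i-1}(s)\|\le\frac D\Lambda,\qquad\|Y^{\alpha^+}(s)-P_\alpha(s)\|\le(1-w_\alpha)D.\tag{9}$$
For the first inequality, follow the branch from leaf $i$ to the root. The difference at the leaf is at most $D$, and at each step the bound is divided by the number of children. For the second, follow the branch from $\alpha$ to the root, starting from $P_\alpha^{\alpha^+}=P_\alpha$. Suppose that the trajectory at one of $k$ children is within $(1-c)D$ of $P_\alpha$. The others are within $D$ of $P_\alpha$, so the trajectory at the parent is within $(1-c/k)D$ of $P_\alpha$. This proves (9).

**Step 3. A vertex at which the distance decreases.** For each inner vertex $\alpha$, define
$$Z_\alpha(s)=\mathbf EY^{\alpha^+}(s)\quad(s\in Sg_1),\qquad e_\alpha=\mathbf E\|P_\alpha(\tau)-Z_\alpha(\tau)\|.$$
We claim that
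$$e_\alpha\le\Big(1-\frac1{2\Lambda}\Big)D\quad\text{for some inner vertex }\alpha.\tag{10}$$

Let $\alpha$ have $k$ children $\gamma$. For $s$ in the support of the law of $\sigma_\alpha$, put $x_\alpha(s)=k^{-1}\sum_\gamma\mathbf EP_\gamma(s)$. The trajectory $Q_\alpha=[\sigma_\alpha,x_\alpha(\sigma_\alpha)]$ depends only on $\sigma_\alpha$. Given $\sigma_\alpha$, the vectors $P_\gamma(\sigma_\alpha)$ are independent, since they depend on the times in disjoint subtrees. By (7), each is within $2D$ of its conditional mean. Lemma 1.1 and (4) give
$$\mathbf E\|P_\alpha(\tau)-Q_\alpha(\tau)\|\le2D\beta(k)\le w_\alpha D/8.\tag{11}$$

The vector $Q_\alpha(\tau)-Z_\alpha(\tau)$ is a continuous function of $(\sigma_\alpha,\tau)$ on a compact set. Hence there is a Borel function $f_\alpha$ of $(\sigma_\alpha,\tau)$, with finitely many values in the unit ball of $E^*$, such that
$$\langle Q_\alpha(\tau)-Z_\alpha(\tau),f_\alpha\rangle\ge\|Q_\alpha(\tau)-Z_\alpha(\tau)\|-w_\alpha D/8.$$
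Put $\tilde f_\alpha=f_\alpha-\mathbf E(f_\alpha\mid\tau)$.

The trajectory $P_\alpha^{\alpha^-}$ is a restriction of $B$. Therefore $Y^{\alpha^-}(\tau)$ does not depend on $\sigma_\alpha$, and $\mathbf E\langle Y^{\alpha^-}(\tau),\tilde f_\alpha\rangle=0$. Also, $\mathbf E(Y^{\alpha^+}(\tau)\mid\tau)=Z_\alpha(\tau)$. Using (9) and (11), we obtain
$$\begin{aligned}
\mathbf E\langle Y^{\alpha^+}(\tau)-Y^{\alpha^-}(\tau),\tilde f_\alpha\rangle
&=\mathbf E\langle Y^{\alpha^+}(\tau)-Z_\alpha(\tau),f_\alpha\rangle\\
&\ge\mathbf E\|Q_\alpha(\tau)-Z_\alpha(\tau)\|-\tfrac18w_\alpha D-\mathbf E\|Y^{\alpha^+}(\tau)-Q_\alpha(\tau)\|\\
&\ge e_\alpha-D+\tfrac58w_\alpha D.
\end{aligned}\tag{12}$$

Sum the left-hand side over all inner vertices. By telescoping, the result is
$$\sum_{i=1}^\Lambda\mathbf E\Big\langle Y^i(\tau)-Y^{i-1}(\tau),\ \sum_{\alpha:\ \alpha^-<i\le\alpha^+}\tilde f_\alpha\Big\rangle.$$
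Each inner sum has $m$ terms. Given $\tau$, they are independent, have mean zero and have norm at most $2$. By (9) and Lemma 1.1 in $E^*$, the whole expression is at most $2m\beta(m)D\le mD/8$. From (6) and (12), we get
$$\sum_{\alpha\text{ inner}}\big(e_\alpha-D+\tfrac12w_\alpha D\big)\le0.$$
Since $w_\alpha\ge1/\Lambda$, this proves (10).

**Step 4. The new path.** Fix $\alpha$ as in (10). Put $P=P_\alpha$, $Z=Z_\alpha$ and $R=[\tau,Z(\tau)]$, and define
$$\tilde u(s)=\tfrac12\mathbf EP(s)+\tfrac12\mathbf ER(s)\qquad(s\in Sg_2).$$
The estimate (7) holds for $Z$, hence for $R$, and hence for $\tilde u$. This gives (ii).

By (5) and (8), we have $\Delta(Z)\le(1+(M-1)/n)D$. If $\tau$ and its independent copy $\tau'$ have different indices, then $\|R(g_2)-R'(g_2)\|\le\Delta(Z)$. The indices agree with probability $1/n$, and in that case the distance is at most $2D$. Together with (4), (8) and (10), this gives
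$$\mathbf E\|R(g_2)-R'(g_2)\|\le\Big(1+\frac Mn\Big)D,\qquad\mathbf E\|P(g_2)-P'(g_2)\|\le\Big(1+\frac Mn\Big)D,$$
$$\mathbf E\|P(g_2)-R'(g_2)\|\le\mathbf E\|P(\tau')-Z(\tau')\|=e_\alpha\le\Big(1-\frac1{2\Lambda}\Big)D.$$
Now $\tilde u$ is the mean of the random trajectory obtained by choosing $P$ or $R$ with an independent fair coin. By (5),
$$\Delta(\tilde u)\le\frac12\Big(1+\frac Mn\Big)D+\frac12\Big(1-\frac1{2\Lambda}\Big)D=\theta D.$$
This is (i).

**Step 5. The modulus.** Fix $h\in G$ and put $\kappa=\max_{0\le j<N}\|\mu h_j-\mu\|$. Since $ta^jgh=th_ja^jg$, the law $\nu$ of each time $\sigma$ satisfies $\|\nu h-\nu\|\le\kappa$. So we can couple $\sigma$ with a time $\hat\sigma$ of the same law in such a way that $\hat\sigma=\sigma h$ outside an event of probability at most $\kappa/2$. Do this independently for the $M$ times. A hat will indicate an object built from the times $\hat\sigma$.

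Observe that
$$\|[\sigma h,\hat z](sh)-[\sigma,z](s)\|=\|T(s\sigma^{-1})\hat z-T(s\sigma^{-1})z\|\le\|\hat z-z\|.\tag{13}$$
Let $W$ be $P$ or $Y^{\alpha^+}$, and let $s,sh\in Sg_1$. If the couplings succeed for all times other than $\tau$, then (13) and induction from the leaves give
$$\|\hat W(sh)-W(s)\|\le\omega(u,h).$$
In every case, $W$ and $\hat W$ are within $2D$ of $u$, so this distance is at most $\omega(u,h)+4D$. Taking expectations, we see that the paths $\mathbf EP$ and $Z$ on $Sg_1$ have modulus at most $\omega(u,h)+2(M-1)\kappa D$.

Now let $s,sh\in Sg_2$. If $\hat\tau=\tau h$, then $\|\hat R(sh)-R(s)\|\le\omega(Z,h)$ by (13). Otherwise, this distance is at most $\omega(u,h)+4D$. Therefore $\mathbf ER$ has modulus at most $\omega(u,h)+2M\kappa D$. Since $M\le N$, we obtain (iii). □

By repeating this construction on smaller and smaller scales, we can remove the defect altogether.

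**Lemma 2.2.** *Let $E$ have nontrivial type, let $S$ be Lie generating, and let $r_0$ and $q$ be as in Lemma 1.2. Then there is $K_1>0$, depending only on $E$ and $(G,\rho,S)$, with the following property. Let $\{T(s):s\in S\}$ be a nonexpansive semigroup on $C$, let $u$ be a path on $S$ with $\Delta(u)<\infty$, and let $0<r\le r_0$. Then there are $y\in C$ and $b\in S$ such that $|b|\le r$, $\|y-u(b)\|\le K_1\Delta(u)$ and*
$$\|T(s)y-T(t)y\|\le\omega(u,b^{-1}s^{-1}tb)+K_1r^{-q}\Delta(u)\rho(s,t)\qquad(s,t\in S).\tag{14}$$

*Proof.* Put $D=\Delta(u)$. If $D=0$, take $b=e$ and $y=u(e)$. Otherwise, take $N$ and $\theta$ from Lemma 2.1, and put
$$\zeta=\theta^{1/(2q)},\qquad\delta_k=(1-\zeta)\zeta^kr/N\quad(k\ge0).$$
Let $a_k$ and $\mu_k$ be given by Lemma 1.2 for the radius $\delta_k$. Starting from $g_0=e$ and $u_0=u$, apply Lemma 2.1 successively with $a_k$, $\mu_k$ and $\theta^kD$. We obtain paths $u_k$ on $Sg_k$ with
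$$g_{k+1}=a_k^Ng_k,\qquad\Delta(u_k)\le\theta^kD.$$

Since $\sum_kN\delta_k=r$, we have $|a_k^jg_k|\le r$ for $0\le j\le N$. Also, $\rho(g_k^{-1},g_{k+1}^{-1})\le N\delta_k$. Hence $\{g_k\}$ converges to some $b$ with $|b|\le r$. As $S$ is closed, $b\in Sg_k$ for all $k$.

By Lemma 2.1(ii), $u_k(b)$ converges strongly to a point $y\in C$ with $\|y-u(b)\|\le2D/(1-\theta)$. For $s\in S$, we have $\|u_k(sb)-T(s)u_k(b)\|\le\theta^kD$, and so $u_k(sb)\to T(s)y$.

Let $s,t\in S$ and put $h=b^{-1}s^{-1}tb$, so that $tb=(sb)h$. By (2), the conjugate of $h$ by any $a_k^jg_k$ has length at most $2\rho(s,t)$. Lemma 2.1(iii) and (3) now give
$$\|T(s)y-T(t)y\|\le\sup_k\omega(u_k,h)\le\omega(u,h)+4NK_0D\rho(s,t)\sum_{k=0}^\infty\theta^k\delta_k^{-q}.$$
The last series equals $N^q(1-\zeta)^{-q}(1-\sqrt\theta)^{-1}r^{-q}$. This proves (14). □

**Theorem 2.3.** *Let $C$ be a nonempty closed convex subset of a Banach space $E$ of nontrivial type. Let $S$ be a closed Lie generating subsemigroup of a connected Lie group $G$, and let $\mathcal S=\{T(s):s\in S\}$ be a nonexpansive semigroup on $C$, so that (a), (b) and (c) hold. Then, for each $x\in C$ and $\eta>0$, there is a Lipschitz point $y$ of $\mathcal S$ with $\|y-x\|<\eta$. If $G$ is commutative, then $y$ can be chosen so that, in addition,*
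$$\|T(t)y-y\|\le\|T(t)x-x\|+\eta|t|\qquad(t\in S).\tag{15}$$

*Proof.* Put
$$\varepsilon_x(r)=\sup\{\|T(t)x-x\|:t\in S,\ |t|\le r\}.$$
By (c), $\varepsilon_x(r)\to0$ as $r\to0$. Let $0<r'\le r\le r_0$ and write $\varepsilon=\varepsilon_x(r')$. Take the measure $\mu$ of Lemma 1.2 for the radius $r'$, and define
$$u(s)=\int T(st)x\,d\mu(t)\qquad(s\in S).$$
Then $\|u(s)-T(s)x\|\le\varepsilon$ for all $s$, and hence $\Delta(u)\le2\varepsilon$.

Let $s,sh\in S$ and $|h|\le(r')^q/K_0$. By (3), we have $\|h\mu-\mu\|\le1$. So there are $t_0,t_1\in\operatorname{supp}\mu$ with $ht_1=t_0$, and
$$\|T(sh)x-T(s)x\|\le\|T(sh)x-T(sht_1)x\|+\|T(st_0)x-T(s)x\|\le2\varepsilon.$$
Thus $t\mapsto T(st)x-T(s)x$ is defined and has norm at most $3\varepsilon$ on the supports of $\mu$ and $h\mu$. Its integral with respect to $h\mu-\mu$ is $u(sh)-u(s)$. Therefore
$$\omega(u,h)\le3K_0(r')^{-q}\varepsilon|h|\qquad\text{for }|h|\le(r')^q/K_0.$$

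Take $y$ and $b$ from Lemma 2.2 for the radius $r$. We have
$$\|y-x\|\le\|y-u(b)\|+\|u(b)-T(b)x\|+\|T(b)x-x\|\le(2K_1+1)\varepsilon+\varepsilon_x(r).\tag{16}$$
If $s,t\in S$ and $\rho(s,t)\le(r')^q/(2K_0)$, then (2) and (14) give
$$\|T(s)y-T(t)y\|\le\big(6K_0(r')^{-q}+2K_1r^{-q}\big)\varepsilon\,\rho(s,t).\tag{17}$$
So $y$ is a Lipschitz point.

If $G$ is commutative, then $\omega(u,t)\le\|T(t)x-x\|$ for $t\in S$. In this case (14), with $s=e$, gives
$$\|T(t)y-y\|\le\|T(t)x-x\|+2K_1r^{-q}\varepsilon|t|.$$
It remains to choose first $r$ with $\varepsilon_x(r)<\eta/2$, and then $r'$ so small that $(2K_1+1)\varepsilon<\eta/2$ and $2K_1r^{-q}\varepsilon<\eta$. □

Lipschitz orbits cannot be replaced by $C^1$ orbits in Theorem 2.3. Indeed, for $T(t)x=\max\{x-t,0\}$ on $C=\mathbb R^+$, only $x=0$ has a $C^1$ orbit.

## 3. Applications

In this section, all semigroups of mappings are nonexpansive semigroups on $C$ in the sense of (a), (b) and (c). We first differentiate the action of $S$. For $X\in L(S)$, let $A_X$ be the infinitesimal generator of $T_X(t)=T(\exp tX)$. Let $\mathcal D$ be the set of all $x\in\bigcap_{X\in L(S)}D(A_X)$ for which $X\mapsto A_Xx$ is the restriction of a linear mapping from $\mathfrak g$ into $E$.

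**Theorem 3.1.** *In the setting of Theorem 2.3, assume also that $E$ is reflexive. Then the following hold.*

(i) *The set $\mathcal D$ is dense in $C$.*

(ii) *For each $X\in L(S)$, the semigroup $T_X$ is the only one-parameter nonexpansive semigroup on $C$ whose generator extends $A_X|_{\mathcal D}$.*

(iii) *Let $y$ be a Lipschitz point and put $u(s)=T(s)y$. Then $u$ is differentiable almost everywhere in $\operatorname{int}S$. Write $\partial_Zu(s)=\frac d{dt}u(\exp(tZ)s)|_{t=0}$ for $Z\in\mathfrak g$. For $X,Y\in L(S)$,*
$$\frac{T_X(t)T_Y(t)u(s)-T_Y(t)T_X(t)u(s)}{t^2}\longrightarrow\partial_{[X,Y]}u(s)\qquad(t\downarrow0)$$
*in $L^1$, with respect to Haar measure, on each compact subset of $\operatorname{int}S$.*

*Proof.* A locally Lipschitz mapping from an open subset of $\mathbb R^d$ into a reflexive space is differentiable almost everywhere; see [4, Chapter 6]. This applies to the orbit $u$ of any Lipschitz point $y$. If $u$ is differentiable at $s\in\operatorname{int}S$, then $u(s)\in\mathcal D$ and $A_Xu(s)=\partial_Xu(s)$ for $X\in L(S)$. By Lemma 1.2, there are such $s$ arbitrarily close to $e$. Thus (i) follows from Theorem 2.3.

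Let $U$ be a semigroup as in (ii), and let $z$ be a Lipschitz point of $U$. We have $S\cdot\operatorname{int}S\subset\operatorname{int}S$. By Fubini's theorem, for almost every $s\in\operatorname{int}S$, the locally Lipschitz curve $w(t)=u(\exp(tX)s)$ lies in $\mathcal D$ for almost every $t\ge0$. At such $t$,
$$w(t+h)=U(h)w(t)+o(h)\qquad(h\downarrow0).$$
Hence the locally Lipschitz function $\|w(t)-U(t)z\|$ has a nonpositive derivative almost everywhere. It follows that
$$\|T_X(t)u(s)-U(t)z\|\le\|u(s)-z\|.$$
By Theorem 2.3, applied to both $\mathcal S$ and $U$, the points $u(s)$ and $z$ can be taken arbitrarily close to any given $x\in C$. This proves (ii).

For (iii), put $g_t=\exp(tY)\exp(tX)$. Then $\exp(tX)\exp(tY)=\exp(t^2Z_t)g_t$, where $Z_t\to[X,Y]$. Fix a compact subset of $\operatorname{int}S$. For small $t$ and almost every $s$ in this set, the quotient in (iii) equals
$$\int_0^1(\partial_{Z_t}u)\big(\exp(vt^2Z_t)g_ts\big)\,dv.$$
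The function $\partial_Zu$ is locally bounded and linear in $Z$. The assertion therefore follows from the continuity of translations in $L^1$. □

We next consider commuting semigroups in uniformly convex spaces. For a one-parameter semigroup $U$ with generator $A$, put
$$V_z(t)=\frac{U(t)z-z}t,\qquad\lambda_U(z)=\sup_{t>0}\|V_z(t)\|.$$
The function $\lambda_U$ is lower semicontinuous. The first assertion below is due to Plant [16] for semigroups generated by accretive operators. We give a proof that does not use resolvents.

**Lemma 3.2.** *Let $E$ be uniformly convex. Then $D(A)=\{x\in C:\lambda_U(x)<\infty\}$. Suppose that $x\in D(A)$, $z_n\in D(A)$, $z_n\to x$ and $\limsup_n\lambda_U(z_n)\le\lambda_U(x)$. Then $Az_n\to Ax$, and $V_{z_n}(t_n)\to Ax$ for all positive $t_n\to0$.*

*Proof.* Let $\varepsilon>0$. Choose $\eta\in(0,1/4)$ so that $\{v:\|v\|\le1,\ \langle v,f\rangle\ge1-4\eta\}$ has diameter at most $\varepsilon/2$ for every $f\in E^*$ of norm one. We first show that, if $L>0$, $\lambda_U(z)\le L$ and $\|V_z(h)\|\ge(1-\eta)L$, then
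$$\|V_z(t)-V_z(h)\|\le\varepsilon L\qquad(0<t\le h/4).\tag{18}$$

Put $\varphi(r)=\|U(r)z-z\|$ and $k=\lfloor h/(2t)\rfloor$. Then $h/4\le kt\le h/2$, and
$$\varphi(h)-\varphi(h-kt)\ge L(kt-\eta h)\ge(1-4\eta)Lkt.$$
So $\varphi(r)-\varphi(r-t)\ge(1-4\eta)Lt$ for some $r\in[h/2,h]$. A norming functional of $V_z(h)$ has value at least $(1-2\eta)L$ at $V_z(r)$, because $\|U(h)z-U(r)z\|\le L(h-r)$. Hence $\|V_z(r)\|\ge(1-2\eta)L$ and $\|V_z(r)-V_z(h)\|\le\varepsilon L/2$. If $f$ is a norming functional of $V_z(r)$, then
$$\langle U(t)z-z,f\rangle\ge\varphi(r)-\|U(r)z-U(t)z\|\ge\varphi(r)-\varphi(r-t)\ge(1-4\eta)Lt.$$
Hence $\|V_z(t)-V_z(r)\|\le\varepsilon L/2$, and (18) follows.

If $x\in D(A)$, then $\|U(t)x-x\|\le n\|U(t/n)x-x\|\to t\|Ax\|$, so $\lambda_U(x)<\infty$. Conversely, let $\lambda_U(x)<\infty$. All assertions are immediate if $\lambda_U(x)=0$. Otherwise, choose $L$ and $h$ with
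$$\lambda_U(x)<L\le2\lambda_U(x),\qquad\|V_x(h)\|>(1-\eta)L.$$
Since $\varepsilon$ is arbitrary, (18) shows that $V_x(t)$ is Cauchy as $t\downarrow0$. Thus $x\in D(A)$ and $\|Ax-V_x(h)\|\le\varepsilon L$. For large $n$, (18) also applies to $z_n$, and $V_{z_n}(h)\to V_x(h)$. Therefore
$$\limsup_{n\to\infty}\sup_{0<t\le h/4}\|V_{z_n}(t)-Ax\|\le4\varepsilon\lambda_U(x),$$
which gives both convergence assertions. □

In the next theorem, operators are identified with their graphs in $E\times E$.

**Theorem 3.3.** *Let $E$ be uniformly convex. Let $U_1,\dots,U_d$ be one-parameter nonexpansive semigroups on $C$, with generators $A_1,\dots,A_d$, such that $U_i(s)U_j(t)=U_j(t)U_i(s)$ for all $i,j$ and $s,t\ge0$. Let $A$ be the generator of $U(t)=U_1(t)\cdots U_d(t)$. Then $\bigcap_iD(A_i)$ is dense in $C$, and*
$$A_1+\dots+A_d\ \subset\ A\ \subset\ \overline{A_1+\dots+A_d}.$$

*Proof.* Put $T(s)=U_1(s_1)\cdots U_d(s_d)$ for $s\in S=(\mathbb R^+)^d$. By Lemma 3.2, the Lipschitz points of this semigroup lie in $\bigcap_iD(A_i)$. Density follows from Theorem 2.3.

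Let $x\in\bigcap_iD(A_i)$. Put $z_i(t)=U_{i+1}(t)\cdots U_d(t)x$, with $z_d(t)=x$. Then $z_i(t)\to x$ as $t\downarrow0$, and commutativity gives $\lambda_{U_i}(z_i(t))\le\lambda_{U_i}(x)$. By Lemma 3.2,
$$\frac{U(t)x-x}t=\sum_{i=1}^d\frac{U_i(t)z_i(t)-z_i(t)}t\longrightarrow\sum_{i=1}^dA_ix.$$
This is the first inclusion.

Now let $x\in D(A)$. By (15), there are Lipschitz points $y_n\to x$ with $\lambda_U(y_n)\le\lambda_U(x)+1/n$. The first inclusion and Lemma 3.2 give $\sum_iA_iy_n=Ay_n\to Ax$. □

The estimate (15) also allows infinitely many parameters.

**Theorem 3.4.** *Let $E$ be uniformly convex, and let $U_1,U_2,\dots$ be mutually commuting one-parameter nonexpansive semigroups on $C$, with generators $A_1,A_2,\dots$. Then $\bigcap_{i=1}^\infty D(A_i)$ is dense in $C$.*

*Proof.* Let $x_0\in C$ and $\eta>0$. Given $x_{n-1}$, apply Theorem 2.3 to the action of $(\mathbb R^+)^n$ defined by $U_1,\dots,U_n$. We obtain $x_n$ such that $\|x_n-x_{n-1}\|<2^{-n}\eta$, $\lambda_{U_n}(x_n)<\infty$ and
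$$\lambda_{U_i}(x_n)\le\lambda_{U_i}(x_{n-1})+2^{-n}\eta\qquad(i<n).$$
The sequence $\{x_n\}$ converges to a point $y$ with $\|y-x_0\|\le\eta$. By lower semicontinuity, $\lambda_{U_i}(y)\le\lambda_{U_i}(x_i)+\eta<\infty$ for each $i$. Lemma 3.2 shows that $y\in D(A_i)$ for all $i$. □

Finally, the modulus of continuity of an orbit measures how well its starting point can be approximated by Lipschitz points. Let $\operatorname{Lip}(y)\in[0,\infty]$ denote the Lipschitz constant of $s\mapsto T(s)y$.

**Theorem 3.5.** *Let $E$ have nontrivial type and let $S=(\mathbb R^+)^d$. Then there is $K>0$, depending only on $E$ and $d$, such that every nonexpansive semigroup $\{T(s):s\in S\}$ on $C$ satisfies*
$$\frac12\sup_{s\in S,\,|s|\le r}\|T(s)x-x\|\le\inf_{y\in C}\big(\|x-y\|+r\operatorname{Lip}(y)\big)\le K\sup_{s\in S,\,|s|\le r}\|T(s)x-x\|$$
*for all $x\in C$ and $r>0$.*

*Proof.* The first inequality follows from $\|T(s)x-x\|\le2\|x-y\|+|s|\operatorname{Lip}(y)$. For the second, replace $T(s)$ by $T(rs/r_0)$, which reduces the assertion to the case $r=r_0$. Then apply (16) and (17) with $r'=r=r_0$. Since $S$ is convex, (17) bounds $\operatorname{Lip}(y)$. □
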